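\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\calM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\barmu}{\bar\mu}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A Short Proof of Descent for Free-Support Wasserstein Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein median of empirical measures can be sought by repeatedly moving each atom of a candidate measure to a weighted average of its transport destinations. You, Giuffr\`e and Shung proved a quantitative descent theorem for this iteration by constructing a quadratic majorizer of the objective and computing its minimizer. We prove the same theorem, with the same hypotheses and constant, in two displayed lines and without auxiliary results. The cost saved by moving an atom is an affine function of the destination, so the average saving is the saving at the average destination. That point is the new position of the atom, where the saving equals the squared step length. The same observation shows that the square of the objective falls by at least the fixed-point residual. This removes the convex-hull argument from the proof of the residual rate, and the diameter of the data from its statement.
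\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, Wasserstein median, Weiszfeld algorithm, Sufficient decrease

\section{Introduction}

Probability measures \(\mu_1,\ldots,\mu_N\) with weights \(\pi_1,\ldots,\pi_N\) are often summarized by their Wasserstein barycenter, which minimizes the weighted mean squared distance to them \citep{agueh2011}. Dropping the squares limits the influence of outlying inputs and leads to the Wasserstein median \citep{you2025}, a minimizer of
\[
    \mu\mapsto\sum_{n=1}^N\pi_nW_2(\mu,\mu_n).
\]

The method of \citet{weiszfeld1937}, applied to this objective, calls for a full barycenter computation at every step. \citet{you2026} replace that computation by a single averaging of optimal transport (OT) destinations. Their main guarantee, Theorem~3 of that paper, says that each such step lowers a smoothed median objective by an explicit multiple of the squared step length. The proof is by majorization--minimization (MM). One proposition builds a quadratic surrogate and shows that it is a tight global upper bound. A second expands the surrogate and completes the square to find its minimizer. The theorem then combines the two. We know of no other proof of this theorem.

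We give a proof with no surrogate and no minimization. The transport cost is treated as a function of the destination, with the old and new positions of the atom held fixed. Moving an atom from \(z\) to \(M\) saves
\[
    g(x)=\norm{z-x}^2-\norm{M-x}^2
\]
on each unit of mass sent to \(x\). This function is affine, and the solver takes \(M\) to be the average destination. The average saving is therefore \(g(M)=\norm{z-M}^2\). One scalar inequality turns this saving into the descent theorem.

Each ingredient has a history. Reusing the old transport plan after a move is standard for barycenters \citep{cuturi2014,alvarez2016,tanguy2025}, and \citet{you2026} do so too. Our intermediate inequality \eqref{eq:saving} is a discrete counterpart of Proposition~3.3 of \citet{alvarez2016}, which rests on the variance identity; see also \citet{afham2026}. The affine cancellation that we use in place of that identity is the one by which \citet{banerjee2005} show that the mean is the best representative for a Bregman divergence. The scalar inequality comes from the Euclidean monotonicity proof of \citet{kuhn1973}, and quantitative Euclidean descent is treated by \citet{beck2015}. A different MM scheme for Wasserstein medians, which solves a regularized median problem at each step, is studied by \citet{bonnet2026}. What we contribute is the arrangement of these facts into a direct proof, together with a sharper conclusion.

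The sharper conclusion is that the objective values \(F_k\) and the squared step lengths \(R_k\) satisfy
\[
    F_{k+1}^2+R_k\le F_k^2 .
\]
The coefficient of \(R_k\) no longer depends on \(k\), so the \(O(1/K)\) residual rate follows by summation, without first confining the iterates to a bounded set.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algorithm} describes the solver. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} compares the two arguments. Complete proofs, which rely on none of the cited results, are in Appendix~\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Empirical optimal transport}

Consider input measures and a candidate measure on \(\R^d\),
\[
    \mu_n=\sum_{j=1}^{m_n}w_{n,j}\delta_{x_{n,j}}\quad(n=1,\ldots,N),
    \qquad
    \barmu_Z=\sum_{i=1}^m v_i\delta_{z_i}.
\]
The vectors \(w_n\), \(v\) and \(\pi\) are fixed probability vectors with positive entries, and the variable is \(Z=(z_1,\ldots,z_m)\in(\R^d)^m\). Atoms may coincide. Let \(\Pi(v,w_n)\) be the set of nonnegative matrices with row sums \(v_i\) and column sums \(w_{n,j}\). With \(\norm{\cdot}\) the Euclidean norm, the 2-Wasserstein distance is given by
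\begin{equation}\label{eq:lp}
    W_2^2(\barmu_Z,\mu_n)
    =\min_{\Gamma\in\Pi(v,w_n)}\sum_{i,j}\Gamma_{ij}\norm{z_i-x_{n,j}}^2 .
\end{equation}
The feasible set in \eqref{eq:lp} is the same for all \(Z\).

\subsection{The smoothed median objective}

For a smoothing level \(\eps>0\), put
\[
    r_n(Z)=\sqrt{W_2^2(\barmu_Z,\mu_n)+\eps^2},
    \qquad
    \calM_{m,\eps}(Z)=\sum_{n=1}^N\pi_n r_n(Z).
\]

\section{The direct Wasserstein--Weiszfeld solver}\label{sec:algorithm}

The solver of \citet{you2026} starts from any \(Z^{(0)}\in(\R^d)^m\). At step \(k\) it picks, for each \(n\), a minimizer \(\Gamma^{(n,k)}\) of \eqref{eq:lp} at \(Z^{(k)}\), and forms
\begin{equation}\label{eq:lambda}
    A_k=\frac12\sum_{n=1}^N\frac{\pi_n}{r_n(Z^{(k)})},
    \qquad
    \lambda_n^{(k)}=\frac{\pi_n}{2A_k\,r_n(Z^{(k)})}.
\end{equation}
The Weiszfeld weights \(\lambda_n^{(k)}\) sum to one. Atom \(i\) moves to the corresponding average of its barycentric projections \(v_i^{-1}\sum_j\Gamma_{ij}^{(n,k)}x_{n,j}\), namely
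\begin{equation}\label{eq:update}
    z_i^{(k+1)}=M_i^{(k)}
    =\sum_{n,j}\frac{\lambda_n^{(k)}\Gamma_{ij}^{(n,k)}}{v_i}\,x_{n,j}.
\end{equation}
Row \(i\) of every plan sums to \(v_i\), so the coefficients in \eqref{eq:update} sum to one. We write the objective value and the fixed-point residual as
\[
    F_k=\calM_{m,\eps}(Z^{(k)}),
    \qquad
    R_k=\sum_{i=1}^m v_i\norm{z_i^{(k)}-M_i^{(k)}}^2 .
\]

\section{Descent analysis}\label{sec:theory}

\subsection{The descent theorem}

We begin with Theorem~3 of \citet{you2026}. As in the original, the optimal plans need not be unique and the objective need not be differentiable.

\begin{theorem}[Monotone descent]\label{thm:descent}
For every \(\eps>0\), every initial support and every choice of optimal plans, the iterates \eqref{eq:update} satisfy
\begin{equation}\label{eq:descent}
    \calM_{m,\eps}(Z^{(k+1)})
    \le
    \calM_{m,\eps}(Z^{(k)})
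    -A_k\sum_{i=1}^m v_i\norm{z_i^{(k)}-M_i^{(k)}}^2,
    \qquad k\ge0.
\end{equation}
In particular, the objective values form a non-increasing, convergent sequence.
\end{theorem}

\subsection{Squared descent and residual rate}

To extract a rate from \eqref{eq:descent}, one has to bound \(A_k\) from below along the trajectory. \citet{you2026} do this through the convex hull of the data. The step is unnecessary if progress is measured by the square of the objective.

\begin{proposition}[Squared descent]\label{prop:squared}
In the setting of Theorem~\ref{thm:descent},
\begin{equation}\label{eq:squared}
    F_k^2-F_{k+1}^2\ \ge\ 2A_kF_kR_k\ \ge\ R_k,
    \qquad k\ge0.
\end{equation}
\end{proposition}

The first inequality improves the decrease \(A_kR_k\) in \eqref{eq:descent} by the factor \(2F_k/(F_k+F_{k+1})\ge1\). Its proof replaces the scalar step in the proof of Theorem~\ref{thm:descent} by the Cauchy--Schwarz inequality, in the form familiar from reweighted least squares \citep[see][]{bach2012}. The left side of \eqref{eq:squared} telescopes, which gives the rate.

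\begin{corollary}[Diameter-free residual rate]\label{cor:residual}
In the setting of Theorem~\ref{thm:descent}, let \(F_*=\inf_Z\calM_{m,\eps}(Z)\). For every integer \(p\ge0\),
\begin{equation}\label{eq:sum}
    \sum_{k=p}^\infty R_k
    \le F_p^2-F_*^2
    \le\sum_{n=1}^N\pi_nW_2^2(\barmu_{Z^{(p)}},\mu_n).
\end{equation}
Hence \(R_k\to0\), and
\begin{equation}\label{eq:rate}
    \min_{1\le k\le K}R_k\le\frac{F_1^2-F_*^2}{K},
    \qquad K\ge1.
\end{equation}
\end{corollary}

With \(p=0\), the total residual of a run is at most the barycenter objective at its starting point, whatever the value of \(\eps\).

The bound \eqref{eq:rate} implies the rate in Corollary~5 of \citet{you2026}. The numerator there is \(2\bar D_\eps(F_1-F_*)\), where \(\bar D_\eps=(D_X^2+\eps^2)^{1/2}\) and \(D_X\) is the diameter of the convex hull of the input atoms. By \eqref{eq:update}, each atom of \(Z^{(1)}\) is within \(D_X\) of each input atom, so \(F_1+F_*\le2F_1\le2\bar D_\eps\).

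\subsection{Sharpness and scope}

The constants cannot be improved. Take \(N=m=1\), \(\mu_1=\delta_0\) and \(\lVert z_1^{(0)}\rVert=t>0\). One step moves the atom to the origin, and
\[
    F_0=\sqrt{t^2+\eps^2},\qquad F_1=F_*=\eps,\qquad R_0=t^2,\qquad A_0=\frac1{2F_0}.
\]
Equality holds throughout \eqref{eq:squared} for \(k=0\) and throughout \eqref{eq:sum} for \(p=0\). Moreover, \((F_0-F_1)/(A_0R_0)=2F_0/(F_0+\eps)\) tends to one as \(t\downarrow0\). Thus \(A_k\) in \eqref{eq:descent} cannot be multiplied by any constant greater than one.

The proofs of \eqref{eq:descent} and \eqref{eq:squared} use smoothing only to ensure that \(r_n(Z^{(k)})>0\). They therefore also cover \(\eps=0\) at any step where the weights \eqref{eq:lambda} are defined.

Nor do these proofs need a quadratic cost. Let \(C\) be a convex set containing the input and initial atoms. Suppose that \(c:C\times C\to[0,\infty)\) vanishes on the diagonal and that \(x\mapsto c(z,x)-c(z',x)\) is affine for all \(z,z'\in C\). Use \(c(z_i,x_{n,j})\) as the cost in \eqref{eq:lp}, and let the residual be \(\sum_iv_i\,c(z_i^{(k)},M_i^{(k)})\). Then Theorem~\ref{thm:descent} and Proposition~\ref{prop:squared} hold with the same proofs, taking \(g_i(x)=c(z_i,x)-c(M_i,x)\). This includes Bregman costs such as \(c(z,x)=x/z-\log(x/z)-1\) on \(C=(0,\infty)\), which is not convex in \(z\).

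\section{Discussion}\label{sec:discussion}

The proof of \citet{you2026} is already elementary, and two of its ingredients remain in ours. The old plan is still used as a competitor after the move, and Kuhn's inequality \(2r(r-s)\ge r^2-s^2\) is their tangent bound for the square root, evaluated at one point.

What is removed is the optimization problem over all support configurations. Their Propositions~1 and~2 define the frozen-plan costs and the surrogate, verify majorization and tightness, expand in the support coordinates, identify the linear coefficient and complete the square. Here only two consecutive iterates appear, and the decrease is read off by evaluating an affine function at an average. The residual rate loses a further layer, since it needs neither their Lemma~4 on the convex hull nor a uniform lower bound on \(A_k\).

Like the original theorem, our results concern descent and residuals, and do not assert convergence to a global minimizer of this nonconvex problem. The smoothing, stability and resolution-consistency results of \citet{you2026} do not involve the iteration and are not revisited here.

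\appendix

\section{Proofs of theoretical results}\label{app:proof}

In the first two proofs we fix \(k\) and omit it from \(z_i\), \(M_i\), \(\lambda_n\) and \(\Gamma^{(n)}\). The smoothed distances before and after the step are \(r_n=r_n(Z^{(k)})\) and \(s_n=r_n(Z^{(k+1)})\).

\subsection{Proof of Theorem~\ref{thm:descent}}
\begin{proof}
The function \(g_i(x)=\norm{z_i-x}^2-\norm{M_i-x}^2\) is affine, because the terms \(\norm{x}^2\) cancel. It therefore commutes with the average \eqref{eq:update}. Since \(\Gamma^{(n)}\) is optimal in \eqref{eq:lp} before the step and feasible after it,
\begin{equation}\label{eq:saving}
    \sum_n\lambda_n(r_n^2-s_n^2)
    \ \ge\ \sum_i\sum_{n,j}\lambda_n\Gamma^{(n)}_{ij}\,g_i(x_{n,j})
    \ =\ \sum_i v_i\,g_i(M_i)
    \ =\ R_k .
\end{equation}
By \eqref{eq:lambda}, \(\pi_n=2A_k\lambda_nr_n\). Also \(2r(r-s)=r^2-s^2+(r-s)^2\). Hence
\[
    F_k-F_{k+1}
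    \ =\ A_k\sum_n\lambda_n\,2r_n(r_n-s_n)
    \ \ge\ A_k\sum_n\lambda_n(r_n^2-s_n^2)
    \ \ge\ A_kR_k .
\]
This is \eqref{eq:descent}. The sequence \((F_k)\) is thus non-increasing and nonnegative, so it converges.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:squared}}
\begin{proof}
Multiplying \eqref{eq:saving} by \(2A_k\) gives \(\sum_n\pi_ns_n^2/r_n\le F_k-2A_kR_k\). By the Cauchy--Schwarz inequality,
\[
    F_{k+1}^2=\Big(\sum_n\pi_ns_n\Big)^2
    \le\Big(\sum_n\pi_nr_n\Big)\Big(\sum_n\frac{\pi_ns_n^2}{r_n}\Big)
    \le F_k^2-2A_kF_kR_k .
\]
Likewise, \(1=(\sum_n\pi_n)^2\le(\sum_n\pi_nr_n)(\sum_n\pi_n/r_n)=2A_kF_k\).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:residual}}
\begin{proof}
For \(q\ge p\), Proposition~\ref{prop:squared} gives \(\sum_{k=p}^qR_k\le F_p^2-F_{q+1}^2\le F_p^2-F_*^2\). Letting \(q\to\infty\) proves the first inequality in \eqref{eq:sum}, and hence \(R_k\to0\). Taking \(p=1\) and \(q=K\) proves \eqref{eq:rate}. For the second inequality in \eqref{eq:sum}, combine \(F_*\ge\eps\) with Jensen's inequality,
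\[
    F_p^2\le\sum_n\pi_n\,r_n(Z^{(p)})^2
    =\eps^2+\sum_n\pi_nW_2^2(\barmu_{Z^{(p)}},\mu_n).
    \qedhere
\]
\end{proof}

\end{document}
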